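# Proximal Paths of Infinite Length and the Limits of Stability of the Proximal Mapping

Claude

*Autonomous unpublished manuscript*

Hare and Poliquin gave conditions under which the proximal points of a parameterized function $f(x,u)$ are Lipschitz in the prox-center, the prox-parameter and $u$. We study what remains, in finite dimensions, when their coderivative condition on $u$ is removed. Let $f$ be finite and jointly convex, and let $u$ move with a velocity of bounded variation. If the prox-center and prox-parameter have velocities in $L^q$, $1<q\le2$, then so does the proximal point. If their velocities are in $L\log L$, the proximal point is absolutely continuous. Both statements also hold locally, for large prox-parameters, for prox-bounded, jointly prox-regular functions that satisfy a constraint qualification. Our main example shows that $L\log L$ is the exact threshold. For each $\beta\in(0,1)$ there is a convex $\mathcal C^{1,\beta}$ function on the plane for which a nondecreasing, absolutely continuous prox-center produces a *proximal path of infinite length*. The speed of the prox-center can be dominated in distribution by any given integrable function outside $L\log L$.

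We also determine the worst behavior in the uniform norm on compact sets of prox-centers. For $x\in\mathbb R^n$ and scalar $u$, a finite convex function can keep its proximal mappings at distance at least $c|u-u'|^\gamma$ for all nearby $u,u'\in[0,1]$ if and only if $\gamma\ge1/2$ and $\gamma>2/(n+2)$.

*Keywords:* Proximal mapping, prox-regular, stability, absolute continuity, maximal function, Hölder exponent

*2020 Mathematics Subject Classification:* Primary 49J52, 90C31; Secondary 26B25, 42B25

## 1. Introduction

A function $f:\mathbb R^n\times\mathbb R^d\to\overline{\mathbb R}$, viewed as a family $f_u=f(\cdot,u)$, has the *proximal mappings*
$$P_rf_u(x)=\operatorname*{argmin}_y\Big\{f(y,u)+\frac r2|y-x|^2\Big\}.\tag{1}$$
Here $x$ is the *prox-center* and $r>0$ is the *prox-parameter*. When $x$, $r$ and $u$ move with time, the proximal point traces a *proximal path*. We ask how rough this path can be.

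For a fixed function, Lipschitz dependence on $x$ is due to Moreau [10] in the convex case and to Poliquin and Rockafellar [11] in the prox-regular case. A lsc function $f$ is *prox-regular* at $\zeta_0$ for $g_0\in\partial f(\zeta_0)$ if, for some $\rho\ge0$,
$$f(\zeta')\ge f(\zeta)+\langle g,\zeta'-\zeta\rangle-\frac\rho2|\zeta'-\zeta|^2\tag{2}$$
whenever $g\in\partial f(\zeta)$ and $(\zeta,\zeta',f(\zeta),g)$ is close enough to $(\zeta_0,\zeta_0,f(\zeta_0),g_0)$.

Building on [7], Hare and Poliquin [6, Thm. 4.6 and Cor. 4.7] obtained Lipschitz dependence on $(x,r,u)$ together. Their hypotheses include the constraint qualification
$$(0,y)\in\partial^\infty f(x_0,u_0)\ \Rightarrow\ y=0\tag{3}$$
and the coderivative condition
$$(0,u')\in D^*(\partial_xf)(x_0,u_0|v_0)(0)\ \Rightarrow\ u'=0.\tag{4}$$
For a convex $\mathcal C^1$ function, all of their hypotheses except (4) are automatic.

Without (4), Lipschitz continuity in $u$ can fail even for quadratic programs, as Robinson showed [13]; see [8] for a recent account. The standard substitute is an estimate that is Lipschitz in $x$ and Hölder of order $1/2$ in $u$; see Attouch and Wets [1] and Mordukhovich and Nghia [9]. That estimate leaves two questions open. Must a proximal path have finite length when the data do? And is the exponent $1/2$ needed only at exceptional values of $u$? We answer both, with sharp thresholds.

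Section 2 derives the one inequality behind our positive results. It holds for finite convex functions. It also holds locally, for large $r$, when $f$ is prox-bounded, satisfies (3), and is prox-regular jointly in $(x,u)$. The joint hypothesis, which is also used in [3], is stronger than the prox-regularity in $x$ assumed in [6].

In Section 3 the parameter $u$ moves with a velocity of bounded variation. Theorem 3.3 shows that the proximal path then inherits $W^{1,q}$ regularity from $(x,r)$ for $1<q\le2$, and is absolutely continuous if $(\dot x,\dot r)\in L\log L$. The case $q=2$ is a summation of the monotonicity inequality, and the failure for $q>2$ is a variation on Robinson's example. We claim no novelty for these two facts. Our concern is the range below $2$, where we use the stopping-time decomposition of Calderón and Zygmund [5].

Section 4 contains the main example, Theorem 4.5. For a single convex $\mathcal C^{1,\beta}$ function on $\mathbb R^2$, with $u=t$, every integrable function outside $L\log L$ dominates in distribution the speed of a prox-center whose proximal path has infinite length. The statement parallels Stein's converse to the maximal theorem [15]. The closest earlier example that we know is the Tikhonov path of infinite length of Bolte and Pauwels [4], where the length accumulates as $r\downarrow0$. In ours, $r$ is any fixed positive number.

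Section 5 compares proximal mappings uniformly over a compact set of prox-centers, for scalar $u$. At almost every $u$, the exponent $1/2$ improves to $2/3$ when $n=1$, and improves by a little-$o$ when $n=2$. Neither exponent can be raised. When $n\ge3$, the order $1/2$ can be attained at every nearby pair of parameter values (Theorems 5.1 and 5.3). The construction for $n\ge2$ borrows the nested cubes of Whitney's counterexample in Morse–Sard theory [17].

## 2. Joint Prox-regularity and the Proximal Mapping

Our notation for subgradients is that of [14]. A function is *prox-bounded* if it majorizes $-a-b|\cdot|^2$ for some constants $a,b$. We collect three known facts.

**Proposition 2.1 (Parametric subgradients).** *Let $f:\mathbb R^n\times\mathbb R^d\to\overline{\mathbb R}$ be proper, lsc and finite at $\zeta_0=(x_0,u_0)$.*

(a) *Let $\zeta_k\to\zeta_0$ with $f(\zeta_k)\to f(\zeta_0)$. Limits of vectors $g_k\in\partial f(\zeta_k)$ lie in $\partial f(\zeta_0)$. Limits of $\lambda_kg_k$ with $\lambda_k\downarrow0$, and limits of vectors in $\partial^\infty f(\zeta_k)$, lie in $\partial^\infty f(\zeta_0)$* [14, Def. 8.3, Prop. 8.7].

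(b) *Under* (3), *each $v\in\partial f_{u_0}(x_0)$ extends to a subgradient $(v,w)\in\partial f(\zeta_0)$* [14, Cor. 10.11].

(c) *Under* (3), *the mapping $u\mapsto\operatorname{epi}f_u$ has the Aubin property at $u_0$ for $(x_0,f(\zeta_0))$* [14, Prop. 10.16]. *In particular, if $u_k\to u_0$ there are $y_k\to x_0$ with $\limsup f(y_k,u_k)\le f(\zeta_0)$.*

Write $z=(x,r)$ and $P(z,u)=P_rf_u(x)$.

**Definition 2.2 (Admissible region).** A set $Z\times U$, with $Z\subset\mathbb R^n\times(0,\infty)$ and $U\subset\mathbb R^d$, is *admissible* for $f$ if $P$ is single-valued on it and there are constants $K,L>0$ and a mapping $\omega:Z\times U\to\mathbb R^d$ with $|\omega|\le L$ such that, throughout $Z\times U$,
$$|P(z,u)-P(z',u')|^2\le K^2|z-z'|^2+\langle\omega(z,u)-\omega(z',u'),\,u-u'\rangle.\tag{5}$$

In particular, $P$ is continuous on an admissible region.

**Lemma 2.3.** (a) *If $f$ is finite and convex, then every compact $Z\times U$ is admissible.*

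(b) *Let $f$ be proper, lsc and prox-bounded, let $v_0\in\partial f_{u_0}(x_0)$, and assume* (3). *Suppose that $f$ is prox-regular at $(x_0,u_0)$ for each of its subgradients of the form $(v_0,w)$. Then for every sufficiently large $r_0$, the point $(x_0+v_0/r_0,\,r_0,\,u_0)$ has an admissible neighborhood.*

**Proof.** We begin with (b). There are $\varepsilon,\rho,L_0>0$ with the following property. If $|\zeta-\zeta_0|<\varepsilon$ and $|f(\zeta)-f(\zeta_0)|<\varepsilon$, then the constraint qualification holds at $\zeta$, and every $g=(v,w)\in\partial f(\zeta)$ with $|v-v_0|<\varepsilon$ satisfies $|w|\le L_0$ and satisfies (2) for $|\zeta'-\zeta_0|<\varepsilon$.

To see this, suppose that the property fails for $\varepsilon=1/k$ and $\rho=L_0=k$, for every $k$. By Proposition 2.1(a) and (3), the constraint qualification holds at $\zeta_k$ for large $k$, and the offending vectors $w_k$ are bounded. A cluster point $w$ satisfies $(v_0,w)\in\partial f(\zeta_0)$. Prox-regularity for this subgradient gives a contradiction.

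By Proposition 2.1(b), $v_0$ is now a proximal subgradient of $f_{u_0}$ at $x_0$. With prox-boundedness, this gives $P_{r_0}f_{u_0}(x_0+v_0/r_0)=\{x_0\}$ for all large $r_0$. Fix such an $r_0>\max\{\rho+1,2b\}$, where $b$ is the constant of prox-boundedness.

Let $(x_k,r_k,u_k)\to(x_0+v_0/r_0,r_0,u_0)$. Comparison with the points $y_k$ of Proposition 2.1(c) shows that, for large $k$, proximal points $p_k\in P_{r_k}f_{u_k}(x_k)$ exist and are bounded. It also shows that the upper limit of the optimal values is at most the optimal value of the limit problem. By lower semicontinuity and the uniqueness of $x_0$,
$$p_k\to x_0,\qquad f(p_k,u_k)\to f(\zeta_0),\qquad r_k(x_k-p_k)\to v_0.$$
So there is a bounded neighborhood $Z\times U$, on which $r\ge\rho+1$, where the property above applies to every proximal point $p$, with $v=r(x-p)\in\partial f_u(p)$. Extend each such $v$ to $(v,w)\in\partial f(p,u)$.

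Adding (2) for two such points gives
$$\langle v-v',p-p'\rangle+\langle w-w',u-u'\rangle\ge-\rho\big(|p-p'|^2+|u-u'|^2\big).\tag{6}$$
We have $v-v'=r(x-x')+(r-r')(x'-p')-r(p-p')$. Hence, with $\mu=\inf_Z(r-\rho)>0$ and some constant $K_0$,
$$\mu|p-p'|^2\le K_0|z-z'|\,|p-p'|+\langle(w+\rho u)-(w'+\rho u'),\,u-u'\rangle.$$
This shows that $P$ is single-valued. Young's inequality then gives (5), with $K=K_0/\mu$ and $\omega=2(w+\rho u)/\mu$.

In case (a), proximal points exist and are bounded on $Z\times U$, the mapping $\partial f$ is bounded on bounded sets, and (6) holds with $\rho=0$. The same computation applies. □

**Remark.** The prox-regularity required in (b) holds when $f$ is convex, lower-$\mathcal C^2$ or strongly amenable in $(x,u)$ [14, Sect. 13.F].

**Remark.** Let $f$ be convex and $\mathcal C^1$. The prox-regularity, prox-boundedness, constraint qualification and continuous selection assumed in [6, Thm. 4.6] are immediate. The positivity condition assumed there holds as well. Indeed, a regular normal to $\operatorname{gph}\partial_xf$ restricts to a regular normal to $\operatorname{gph}\partial f_u$, and coderivatives of maximal monotone mappings are positive semidefinite [12, Thm. 2.1]. Passing to limits, $(x',u')\in D^*(\partial_xf)(x_0,u_0|v_0)(v')$ implies $\langle x',v'\rangle\ge0$. Thus only (4) can fail.

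## 3. Stability of the Proximal Mapping along Paths

In Lemmas 3.1 and 3.2, $Z\times U$ is admissible, $z:[0,1]\to Z$ is absolutely continuous, and $u:[0,1]\to U$ is the primitive of a function $\dot u$ of bounded variation. We put
$$p(t)=P(z(t),u(t)),\qquad A=L\big(2\sup|\dot u|+\operatorname{Var}\dot u\big).$$
The increment of $p$ over an interval $I$ is denoted by $\Delta_Ip$.

**Lemma 3.1.** *For every partition of $[0,1]$ into consecutive intervals $I_1,\dots,I_N$,*
$$\sum_j\frac{|\Delta_{I_j}p|^2}{|I_j|}\le K^2\sum_j\frac{|\Delta_{I_j}z|^2}{|I_j|}+A.$$

**Proof.** Let $a_j$ be the mean of $\dot u$ over $I_j$, and let $\omega_0,\dots,\omega_N$ be the values of $\omega(z(t),u(t))$ at the nodes. By (5), it suffices to bound
$$\sum_{j=1}^N\langle\omega_j-\omega_{j-1},a_j\rangle=\langle\omega_N,a_N\rangle-\langle\omega_0,a_1\rangle-\sum_{j=1}^{N-1}\langle\omega_j,a_{j+1}-a_j\rangle.$$
This is at most $A$, because $\sum|a_{j+1}-a_j|\le\operatorname{Var}\dot u$. □

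When $\dot z\notin L^2$, the right side in Lemma 3.1 is unbounded. We therefore choose partitions that are coarse where $z$ is fast.

Let $M(t)$ be the supremum of the means of $K|\dot z|$ over the dyadic intervals that contain $t$. Let $p_N$ be the piecewise linear interpolant of $p$ at the points $j2^{-N}$, and put $s_N=|\dot p_N|$.

**Lemma 3.2.** *For all $N$ and all $\lambda>0$,*
$$\int_0^1\min\{s_N,\lambda\}^2\le5\int_0^1\min\{M,\lambda\}^2+A.\tag{7}$$

**Proof.** If $\int_0^1K|\dot z|>\lambda$, then $M>\lambda$ and (7) is trivial. Otherwise, call a dyadic interval *bad* if it is maximal among those of length at least $2^{-N}$ on which the mean of $K|\dot z|$ exceeds $\lambda$. By maximality, this mean is at most $2\lambda$. Call a dyadic interval of length $2^{-N}$ *good* if it lies in no bad interval.

The good and bad intervals form a partition. On each of them, $K|\Delta_Iz|/|I|\le2\min\{M,\lambda\}$. By Lemma 3.1, the integral of $s_N^2$ over the good intervals is at most $4\int\min\{M,\lambda\}^2+A$. On the bad intervals, $\min\{s_N,\lambda\}\le\lambda=\min\{M,\lambda\}$. Adding the two estimates gives (7). □

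We write $g\in L\log L$ if $\int_0^1|g|\log(2+|g|)<\infty$.

**Theorem 3.3.** *Let $Z\times U$ be admissible for $f$. Let $u:[0,1]\to U$ be the primitive of a function of bounded variation, let $z:[0,1]\to Z$ be absolutely continuous, and put $p(t)=P(z(t),u(t))$.*

(a) *If $\dot z\in L^q$ with $1<q\le2$, then $p\in W^{1,q}$.*

(b) *If $\dot z\in L\log L$, then $p$ is absolutely continuous.*

**Proof.** Since $p$ is continuous, $p_N\to p$ uniformly. It therefore suffices to show that $(\dot p_N)$ has a weakly convergent subsequence in $L^q$, where $q=1$ in case (b). For $q=2$ this follows from Lemma 3.1.

Let $1\le q<2$. In both cases the maximal theorem [16, Ch. I] gives $M\in L^q$. For $\Lambda>0$ define
$$\Theta_\Lambda(a)=\int_\Lambda^\infty\min\{a,\lambda\}^2\lambda^{q-3}\,d\lambda.$$
Then $\Theta_\Lambda(a)\le\big(\frac1q+\frac1{2-q}\big)a^q$, and $\Theta_\Lambda(a)\to0$ as $\Lambda\to\infty$. Also $\Theta_\Lambda(a)\ge a^q/(2-q)$ when $a\ge\Lambda$. Integrating (7) against $\lambda^{q-3}d\lambda$ gives
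$$\int_{\{s_N\ge\Lambda\}}s_N^q\le5(2-q)\int_0^1\Theta_\Lambda(M)+A\Lambda^{q-2}.$$
The right side is independent of $N$ and tends to $0$ by dominated convergence. So the functions $s_N^q$ are uniformly integrable. We conclude by reflexivity if $q>1$, and by the Dunford–Pettis theorem if $q=1$. □

The following variant of Robinson's example [13] accounts for the restriction $q\le2$ and for the hypotheses on $u$ and $f$.

**Example 3.4.** On $\mathbb R\times\mathbb R^2$, consider the convex function
$$f(x,u)=|u_1x-u_2|+\tfrac12(x^2+u_1^2)=\max\big\{\tfrac12(x+u_1)^2-u_2,\ \tfrac12(x-u_1)^2+u_2\big\}.$$
For $u_1>0$, the point $P_rf_u(0)$ is the projection of $u_2/u_1$ onto $[-u_1/(1+r),\,u_1/(1+r)]$. Fix $r>0$ and the prox-center $0$. Both paths below are extended by $u(t)=0$ for $t\le0$.

(a) Take the $\mathcal C^\infty$ path $u(t)=(e^{-1/t^2},\,e^{-1/t}\sin(\pi/t))$, and put $h_j=e^{-2j^2}$. Then $p(1/j)=0$, while $|p(1/j+h_j)|\sim\pi j^2e^{-j}h_j^{1/2}$. So $p$ is not Hölder of any order above $1/2$, and lies in no $W^{1,q}$ with $q>2$.

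(b) Take $u(t)=(t^N,\,t^{2N}\sin t^{-N})$ for an integer $N\ge2$. On $(0,1]$ we have $|\dot u|\le Ct^{N-1}$ and $|\ddot u|\le Ct^{-2}$, so $\dot u$ is Hölder of order $(N-1)/(N+1)$. At $t^{-N}=(j+\frac12)\pi$, the value of $p$ is $(-1)^j/\big((1+r)(j+\frac12)\pi\big)$. Hence $p$ has infinite length.

By (b), bounded variation of $\dot u$ cannot be replaced by Hölder continuity of any order below $1$. Moreover, $(x,t)\mapsto f(x,u(t))$ is locally Lipschitz and convex in $x$. So joint prox-regularity cannot be replaced by the prox-regularity in $x$ used in [6].

## 4. Proximal Paths of Infinite Length

We now show that Theorem 3.3(b) is optimal. The function will be obtained from the following extension theorem.

**Theorem 4.1** (Azagra, Le Gruyer and Mudarra [2], Hölder case). *Let $0<\beta<1$, $S\subset\mathbb R^k$, $F:S\to\mathbb R$ and $G:S\to\mathbb R^k$. Suppose that for some $c>0$ and all $\zeta,\zeta'\in S$,*
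$$F(\zeta')-F(\zeta)-\langle G(\zeta),\zeta'-\zeta\rangle\ge c\,|G(\zeta')-G(\zeta)|^{1+1/\beta}.\tag{8}$$
*Then there is a differentiable convex function $f$ on $\mathbb R^k$, with $\beta$-Hölder gradient, such that $f=F$ and $\nabla f=G$ on $S$.*

Fix $\beta\in(0,1)$ and set
$$\alpha=\frac{1+\beta}2,\qquad \ell=2^{-1/\alpha}\in\Big(\frac14,\frac12\Big).$$
Thus $\ell^\alpha=1/2$, $\ell^{1+\beta}=1/4$ and $\ell^\beta>1/2$.

Let $E\subset[0,1]$ be the symmetric Cantor set of ratio $\ell$. It has $2^k$ closed *intervals of generation* $k\ge0$, each of length $\ell^k$. The open middle part removed from such an interval is a *gap of generation* $k$. Let $\chi$ be the Cantor function of $E$, which rises by $2^{-k}$ on each interval of generation $k$. Put $\delta(t)=\operatorname{dist}(t,E)$.

The prox-center will follow a multiple of $\chi$, and so will rest on each gap. During each gap of generation $k$, the proximal point will make an excursion of size comparable to $2^{-k}$. By (5), each excursion forces the derivative of $f$ in the parameter to rise. That derivative is bounded, so it must fall back while the prox-center moves. This leaves three tasks.

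i. Find a bounded function that rises on the gaps and whose falls are controlled by $\chi$.

ii. Realize it, together with the excursions, by a convex function.

iii. Replace $\chi$ by an absolutely continuous function without losing too many excursions.

They are carried out in Lemmas 4.2, 4.3 and 4.4.

Choose $c_0>0$ with $c_0\int_\ell^{1-\ell}\delta^{\beta-1}=2\ell^\beta-1$. Let $w:[0,1]\to[-1,0]$ be the continuous function with $w(0)=0$, $w(1)=-1$ and
$$w(t)=\begin{cases}\ell^\beta w(t/\ell),&0\le t\le\ell,\\[2pt] -\ell^\beta+c_0\int_\ell^t\delta^{\beta-1},&\ell\le t\le1-\ell,\\[2pt] \ell^\beta-1+\ell^\beta w\big((t-1+\ell)/\ell\big),&1-\ell\le t\le1.\end{cases}$$
It exists because the right side defines a contraction on the set of such functions. By scaling, $w'=c_0\delta^{\beta-1}$ on every gap, and the oscillation of $w$ on an interval of generation $k$ is at most $\ell^{k\beta}$. Put
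$$\phi(t)=\int_0^tw,\qquad D(t,s)=\phi(t)-\phi(s)-w(s)(t-s).$$

For $s,t\in[0,1]$, let $J$ be the closed interval between them and write
$$h=|t-s|,\qquad m=|\chi(t)-\chi(s)|,\qquad H=\max\{h,\max_J\delta\},\qquad Q=H^{\beta-1}h^2.$$
We only use pairs with $H>0$. If $H>2h$, then $H/2\le\delta\le H$ on $J$, so $J$ lies in a gap.

**Lemma 4.2.** *There are constants $c_1>0$ and $C_1\ge1$ such that*

(a) $D(t,s)\ge c_1Q-C_1m^2$,

(b) $|w(t)-w(s)|\le C_1H^{\beta-1}h$.

**Proof.** (a) At the points of $J$ that lie in gaps, $w'\ge c_0H^{\beta-1}$. If $m=0$, the interior of $J$ misses $E$, and so $D(t,s)\ge c_0Q/2$.

Let $m>0$. Then $J$ meets $E$, so $H=h$ and $Q=h^{1+\beta}$. Choose $k\ge0$ with $2^{-k-1}<m\le2^{-k}$. The interval $J$ meets at most three intervals of generation $k$, since otherwise it would contain two of them. They cover a part of $J$ of measure at most $\min\{h,3\ell^k\}$, and the rest of $J$ lies in finitely many gaps. Since $h^{\beta-1}\min\{h,3\ell^k\}\le3\ell^{k\beta}$, every $[a,b]\subset J$ satisfies
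$$w(b)-w(a)\ge c_0h^{\beta-1}(b-a)-3(1+c_0)\ell^{k\beta}.$$
Integrate this inequality and apply Young's inequality. For either order of $s$ and $t$, we get
$$D(t,s)\ge\frac{c_0}2h^{1+\beta}-3(1+c_0)h\,\ell^{k\beta}\ge\frac{c_0}4h^{1+\beta}-C\ell^{k(1+\beta)}.$$
Finally, $\ell^{k(1+\beta)}=4^{-k}\le4m^2$.

(b) If $H>2h$, then $0<w'\le c_0(H/2)^{\beta-1}$ on $J$, which suffices. Otherwise choose $k$ with $\ell^{k+1}<h\le\ell^k$. Then $J$ meets at most two intervals of generation $k$. The rest of $J$ consists of at most three subintervals of gaps, on each of which $w$ rises by at most $2c_0h^\beta/\beta$. Hence $|w(t)-w(s)|\le Ch^\beta\le2CH^{\beta-1}h$. □

Next we describe the excursions. Fix a nonnegative $\mathcal C^\infty$ function with compact support in $(0,1)$ and maximum $1$. On each gap of generation $k$, let $y$ be $2^{-k}$ times this function, transported affinely to the gap. On $E$ put $y=0$, with the convention $y'=0$. Since $2^{-k}=\ell^{k\alpha}$,
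$$|y^{(j)}|\le C\delta^{\alpha-j}\quad\text{off }E,\qquad j=0,1,2.\tag{9}$$

**Lemma 4.3.** *There are $\varepsilon>0$ and a convex function $f$ on $\mathbb R\times\mathbb R$, with $\beta$-Hölder gradient, such that for all $r>0$ and $t\in[0,1]$,*
$$P_rf_t\Big(\big(1+\tfrac1r\big)\chi(t)\Big)=\chi(t)+\frac{\varepsilon}{1+r}\,y(t).\tag{10}$$

**Proof.** Put $\mu=1/(8C_1)$ and let $0<\varepsilon\le1$. The constants $C$ below do not depend on $\varepsilon$. Let $S$ be the set of points $(\xi,t)$ with
$$t\in[0,1],\qquad \xi=\chi(t)+a,\qquad 0\le a\le\varepsilon y(t).$$
On $S$ define $F$ and $G=(G_1,G_2)$ by
$$F(\xi,t)=\tfrac12\xi^2+\mu\phi(t)-\varepsilon y(t)a,\qquad G(\xi,t)=\big(\xi-\varepsilon y(t),\ \mu w(t)-\varepsilon y'(t)a\big).$$

We verify (8). Take distinct points $\zeta=(\chi(s)+a,s)$ and $\zeta'=(\chi(t)+a',t)$ of $S$. Then $H>0$. Write $e=\chi(t)-\chi(s)+a'-a$. Direct expansion shows that the left side of (8) equals
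$$B=\tfrac12e^2+\mu D(t,s)-\varepsilon R,$$
where
$$R=a'\big(y(t)-y(s)\big)-y(s)\big(\chi(t)-\chi(s)\big)-a\,y'(s)(t-s).$$
Let $\nu=1+1/\beta=2\alpha/\beta>2$. We claim that
$$\begin{gathered}m^2\le2e^2+C\varepsilon^2Q,\qquad |R|\le C(e^2+Q),\\ |y(t)-y(s)|^2\le CQ,\qquad |G_2(\zeta')-G_2(\zeta)|^\nu\le C(e^2+Q).\end{gathered}\tag{11}$$

*Case 1: $H\le2h$.* Here $h^{2\alpha}=h^{1+\beta}\le2Q$, and $\delta\le2h$ on $J$. By (9),
$$y(s),\,y(t)\le Ch^\alpha,\qquad a,\,a'\le C\varepsilon h^\alpha,\qquad |ay'(s)|,\ |a'y'(t)|\le Ch^\beta.$$
The first and third inequalities of (11) follow, since $m\le|e|+|a'-a|$. Next, $|R|\le C(h^{2\alpha}+m^2)$, which gives the second. By Lemma 4.2(b), $|G_2(\zeta')-G_2(\zeta)|\le Ch^\beta$. This gives the fourth, because $\beta\nu=1+\beta$.

*Case 2: $H>2h$.* Here $m=0$ and $e=a'-a$, and $H/2\le\delta\le H$ on $J$. By (9),
$$a,\,|e|\le CH^\alpha,\qquad |y(t)-y(s)|\le CH^{\alpha-1}h=CQ^{1/2}.$$
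Moreover
$$R=e\big(y(t)-y(s)\big)+a\big(y(t)-y(s)-y'(s)(t-s)\big),$$
so $|R|\le C|e|Q^{1/2}+CH^{2\alpha-2}h^2\le C(e^2+Q)$. Finally, Lemma 4.2(b) and (9) give
$$|G_2(\zeta')-G_2(\zeta)|\le|w(t)-w(s)|+|y'(t)|\,|e|+a\,|y'(t)-y'(s)|\le CH^{\beta-1}h+CH^{\alpha-1}|e|.$$
The two terms on the right satisfy
$$(H^{\beta-1}h)^\nu=Q\,(h/H)^{1/\beta-1}\le Q,\qquad (H^{\alpha-1}|e|)^\nu\le Ce^2H^{(\alpha-1)\nu+\alpha(\nu-2)}=Ce^2.$$
This proves (11).

By Lemma 4.2(a), (11) and the choice of $\mu$,
$$B\ge\big(\tfrac14-C\varepsilon\big)e^2+(\mu c_1-C\varepsilon)Q.$$
Fix $\varepsilon$ so small that $B\ge c(e^2+Q)$ for some $c>0$. Since $G_1$ is bounded and $\nu>2$, (11) also gives
$$|G_1(\zeta')-G_1(\zeta)|^\nu\le C|G_1(\zeta')-G_1(\zeta)|^2\le C(e^2+Q).$$
Thus (8) holds. Let $f$ be the extension given by Theorem 4.1.

For $\xi=\chi(t)+\varepsilon y(t)/(1+r)$, the point $(\xi,t)$ lies in $S$, and
$$\xi+\tfrac1r\nabla_xf(\xi,t)=\big(1+\tfrac1r\big)\xi-\tfrac\varepsilon ry(t)=\big(1+\tfrac1r\big)\chi(t).$$
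Since $f_t$ is convex, this is (10). □

We say that $g_1$ is *dominated in distribution* by $g$ if $\operatorname{meas}\{|g_1|>s\}\le\operatorname{meas}\{|g|>s\}$ for all $s>0$.

**Lemma 4.4.** *Let $g\in L^1(0,1)\setminus L\log L$. There is a nondecreasing, absolutely continuous function $\psi$ on $[0,1]$ such that $\dot\psi$ is dominated in distribution by $g$ and*
$$\sum_kn_k2^{-k}=\infty,$$
*where $n_k$ is the number of gaps of generation $k$ on which $\psi=\chi$.*

**Proof.** Let $\kappa=1/(2\ell)>1$. The mean slope of $\chi$ on an interval of generation $k$ is $\kappa^k$. Put
$$e_k=\operatorname{meas}\{\kappa^k\le|g|<\kappa^{k+1}\},\qquad N_k=\lfloor e_k\ell^{-k}\rfloor.$$
Then $\kappa^ke_k-2^{-k}<N_k2^{-k}\le\kappa^ke_k$. The hypothesis on $g$ therefore gives
$$\sum_kN_k2^{-k}<\infty,\qquad\sum_kkN_k2^{-k}=\infty.$$
Replace finitely many $N_k$ by $0$, so that $\xi^*=\sum_kN_k2^{-k}<1$. Put $\xi_k=\sum_{j<k}N_j2^{-j}$, which is a multiple of $2^{-k}$.

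For each $k$, select the $N_k$ intervals of generation $k$ whose images under $\chi$ tile $[\xi_k,\xi_{k+1}]$. The selected intervals are pairwise disjoint and are ordered as their images are. Define $\psi$ by $\psi(0)=0$, $\dot\psi=\kappa^k$ on the selected intervals of generation $k$, and $\dot\psi=0$ elsewhere. Then $\psi$ and $\chi$ rise by the same amount on each selected interval. Since $N_k\ell^k\le e_k$, the function $\dot\psi$ is dominated in distribution by $g$.

The values of $\chi$ on the gaps of generation $k$ are the odd multiples of $2^{-k-1}$ in $(0,1)$. Consider such a gap whose value $b$ lies in $(\xi_{k+1},\xi^*)$. It lies to the right of every selected interval of generation at most $k$, and it meets no interval of a later generation. The images of the selected intervals to its left therefore tile $[0,b]$. Hence $\psi=b=\chi$ on this gap.

It follows that $n_k\ge2^k(\xi^*-\xi_{k+1})-1$, and so
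$$\sum_{k\ge0}n_k2^{-k}\ge\sum_{k\ge0}\sum_{j>k}N_j2^{-j}-2=\sum_jjN_j2^{-j}-2=\infty.\qquad\square$$

The three lemmas combine to give the main result.

**Theorem 4.5.** *For each $\beta\in(0,1)$ there is a convex function $f:\mathbb R\times\mathbb R\to\mathbb R$, with $\beta$-Hölder gradient, that has the following property. For every $g\in L^1(0,1)\setminus L\log L$ there is a nondecreasing, absolutely continuous function $\psi$, with $\dot\psi$ dominated in distribution by $g$, such that for every $r>0$ the path*
$$t\mapsto P_rf_t\big((1+\tfrac1r)\psi(t)\big),\qquad0\le t\le1,$$
*has infinite length.*

**Proof.** Take $f$ from Lemma 4.3 and $\psi$ from Lemma 4.4. On a gap of generation $k$ where $\psi=\chi$, the path is given by (10), so its length there is at least $2\varepsilon2^{-k}/(1+r)$. The sum of these lengths diverges. □

**Note.** Restricting to a neighborhood does not remove the phenomenon. Let $t^*\in E$ be the supremum of the selected intervals. For large $k$, the gaps counted in Lemma 4.4 lie arbitrarily close to $t^*$, so the length is infinite in every neighborhood of $t^*$. At time $t^*$ the prox-center is $x_0+v_0/r$, where $x_0=\xi^*$ and $v_0=\nabla_xf(x_0,t^*)=\xi^*$. This is the reference point of [6, Cor. 4.7], for every $r$.

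The restriction $\beta<1$ is necessary. If $f$ is convex with Lipschitz gradient, then $P_rf_u(x)$ is Lipschitz in $(x,u)$, and absolutely continuous data give absolutely continuous paths.

**Corollary 4.6.** *Fix $r>0$.*

(a) *Let $g\in L^1(0,1)$. The path $P_rf_t(x(t))$ has finite length, for every finite convex $f$ on $\mathbb R^n\times\mathbb R$ and every absolutely continuous $x$ with $\dot x$ dominated in distribution by $g$, if and only if $g\in L\log L$.*

(b) *Let $1\le q\le\infty$. The path $P_rf_{u(t)}(x(t))$ belongs to $W^{1,q}$, for all $n$ and $d$, every finite convex $f$, every $u\in\mathcal C^\infty$ and every $x\in W^{1,q}$, if and only if $1<q\le2$.*

**Proof.** Sufficiency follows from Lemma 2.3(a) and Theorem 3.3. For necessity in (a), and in (b) with $q=1$, apply Theorem 4.5 to $g/(1+1/r)$, letting $f$ be independent of any additional variables. For $q>2$, use Example 3.4(a). □

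## 5. Uniform Stability of the Proximal Mapping

In this section $d=1$. For a fixed prox-center, Theorem 3.3 shows that $P_rf_u(x)$ is differentiable at almost every $u$. The exceptional set depends on $x$, however. To measure the effect of this, fix $r$ and a compact set $X\subset\mathbb R^n$, and put
$$\Delta_X(u,u')=\max_{x\in X}|P_rf_u(x)-P_rf_{u'}(x)|.$$

**Theorem 5.1.** *Let $Z\times U$ be admissible for $f$, where $U$ is a compact interval. Suppose that $X'\times\{r\}\subset Z$ for some bounded open set $X'\supset X$. Then $\Delta_X(u,u')\le(2L|u-u'|)^{1/2}$ on $U$, and for almost every $u\in U$,*
$$\Delta_X(u,u')=o\big(|u-u'|^{2/(n+2)}\big)\quad\text{as }u'\to u.\tag{12}$$

**Proof.** The first assertion follows from (5). By Lemma 3.1 and Theorem 3.3, for each $x\in X'$ the path $u\mapsto P_rf_u(x)$ is absolutely continuous, with $\int_U|\partial_uP|^2du\le2L$. Hence $|\partial_uP|^2$ is integrable on $X'\times U$.

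For $I=[u,u']\subset U$, write $\Delta_I=\Delta_X(u,u')$. Let $B_I$ be the ball of radius $c\Delta_I$ about a point where the maximum is attained. Here $c\le1/(4K)$ is fixed, and is small enough that all these balls lie in $X'$. By (5), $|P_rf_u(x)-P_rf_{u'}(x)|\ge\Delta_I/2$ on $B_I$. The Cauchy–Schwarz inequality in $u$, followed by integration over $B_I$, gives a constant $c'>0$ such that
$$c'\,\frac{\Delta_I^{\,n+2}}{|I|}\le\int_{B_I\times I}|\partial_uP|^2.\tag{13}$$

Fix $\eta>0$, and let $U_\eta$ be the set of $u$ at which the upper limit of $\Delta_X(u,u')/|u-u'|^{2/(n+2)}$ exceeds $\eta$. Given $h>0$, Vitali's covering theorem provides disjoint intervals $I_j$ of length less than $h$ that cover almost all of $U_\eta$ and satisfy $\Delta_{I_j}^{n+2}\ge\eta^{n+2}|I_j|^2$. By (13), the outer measure of $U_\eta$ is at most a constant times the integral of $|\partial_uP|^2$ over $\bigcup_jB_{I_j}\times I_j$.

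By the first assertion, this union has measure $O(h^{n/2})$. Letting $h\downarrow0$ shows that $U_\eta$ is a null set. □

For the converse we construct convex functions with kinks along segments on which $u$ is nearly constant. A small change of $u$ then slides a proximal point a long way along such a segment.

**Lemma 5.2.** *Let $\mathcal S$ be a family of segments in a bounded subset of $\mathbb R^n\times\mathbb R$. Suppose that each $S\in\mathcal S$ is parallel to $(e_1,\theta_S)$, where the numbers $\theta_S>0$ are bounded. Let $a_S(x,u)=u-\theta_Sx_1-b_S$ be the affine function of this form that vanishes on $S$. Suppose that there are weights $\sigma_S\in(0,1]$ and a constant $C_0>0$ such that*
$$\sigma_S|a_S(\zeta')|\le C_0|\zeta'-\zeta|^2\qquad\text{for all }S,S'\in\mathcal S,\ \zeta\in S,\ \zeta'\in S'.\tag{14}$$
*Then there is a convex Lipschitz function $f$ with the following property. If $r>0$, if $(p,u)$ and $(p',u')$ lie on the same segment $S$, and if*
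$$|u-u'|\le\frac{\sigma_S\theta_S^2}{2C_0(1+r)},$$
*then the prox-center $x=(1+1/r)p$ satisfies $|P_rf_u(x)-P_rf_{u'}(x)|=|u-u'|/\theta_S$.*

**Proof.** Define
$$f(\zeta')=\sup_{S\in\mathcal S,\ \zeta\in S}\Big\{\tfrac12|\zeta'|^2-\tfrac12|\zeta'-\zeta|^2+\frac{\sigma_S}{2C_0}|a_S(\zeta')|\Big\}.$$
The functions of $\zeta'$ in braces are convex, uniformly Lipschitz, and uniformly bounded at the origin. So $f$ is convex and Lipschitz. By (14), $f=\frac12|\cdot|^2$ on every segment.

At $\zeta=(p,u)\in S$, the function indexed by $(S,\zeta)$ therefore touches $f$ from below. It follows that
$$p+\tau e_1\in\partial f_u(p)\qquad\text{whenever }|\tau|\le\frac{\sigma_S\theta_S}{2C_0}.$$
Now $r(x-p)=p$, and $r(x-p')=p'-(1+r)(u'-u)\theta_S^{-1}e_1$. Hence $P_rf_u(x)=p$ and $P_rf_{u'}(x)=p'$. □

**Theorem 5.3.** *Let $\gamma\ge1/2$ and $\gamma>2/(n+2)$. There is a convex Lipschitz function $f$ on $\mathbb R^n\times\mathbb R$ with the following property. For each $r>0$ there are $c,h_0>0$ such that, for $X=[0,1+1/r]^n$,*
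$$\Delta_X(u,u')\ge c\,|u-u'|^\gamma\qquad\text{for all }u,u'\in[0,1]\text{ with }|u-u'|\le h_0.\tag{15}$$

**Proof.** We may assume that $\gamma<1$. We choose a large integer $m$, and attach a segment $S_I\subset[0,1]^n\times\mathbb R$ to each $m$-adic interval $I\subset[0,1]$. The projection of $S_I$ onto the $u$-axis will be the concentric interval $3I$ of three times the length. Its slope $\theta_k$ and weight $\sigma_k$ will depend only on the generation $k$ of $I$, defined by $|I|=m^{-k}$. We shall verify the hypotheses of Lemma 5.2, together with
$$\sigma_k\theta_k^2\ge\tau^k,\qquad\theta_k\le C\tau^{k(1-\gamma)}\tag{16}$$
for some $\tau\in(0,1/m]$.

*Part I: $n\ge2$.* The hypotheses imply that $\gamma n>1$. So for large $m$ the unit cube contains $m+1$ pairwise disjoint closed axis-parallel cubes of side $\ell=m^{-\gamma}$. Let $\eta>0$ be the least distance between two of them.

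Assign the unit cube to $[0,1]$. If a cube of side $\ell^k$ has been assigned to an interval $I$ of generation $k$, place a scaled copy of the configuration inside it. Assign $m$ of the subcubes to the children of $I$, and call the last one the *spare cube* of $I$. Let $S_I$ be the segment of positive slope that projects onto $3I$ and onto an edge of the spare cube parallel to $e_1$. Its slope is $\theta_k=(3/\ell)(m\ell)^{-k}$. Put $\sigma_k=(m\ell^2)^k$. We have $m\ell\ge1$ and $m\ell^2\le1$, and (16) holds with $\tau=1/m$.

Let $I\ne I'$, where $I$ has generation $k$. Let $j\le k$ be the generation of the smallest $m$-adic interval that contains both. The spare cubes of $I$ and $I'$ lie in different subcubes of the cube assigned to that interval. So for $\zeta\in S_I$ and $\zeta'\in S_{I'}$,
$$|\zeta-\zeta'|\ge\eta\ell^j,\qquad|a_{S_I}(\zeta')|\le3m^{-j}+\theta_k\ell^j\le(3+3/\ell)\,m^{-j}.$$
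Since $\sigma_k\le(m\ell^2)^j$, condition (14) follows.

*Part II: $n=1$.* Here $\gamma>2/3$. Take $m\ge4$. Let $S_I$ be the segment of positive slope that projects onto $3I$ and onto $X_k=[4^{-k}/2,\,4^{-k}]$. Its slope is $\theta_k=6(4/m)^k\le6$. Put $\sigma_k=m^{-k}$.

Let $\zeta\in S_I$ and $\zeta'\in S_{I'}$ with $I\ne I'$. Then $|a_{S_I}(\zeta')|\le7|\zeta-\zeta'|$. If $I'$ has the same generation $k$ as $I$, then $a_{S_I}(\zeta')$ is a nonzero integer multiple of $m^{-k}$, so $\sigma_k\le7|\zeta-\zeta'|$. If the generations differ, then $|\zeta-\zeta'|\ge4^{-k}/4\ge\sigma_k/4$. In both cases (14) holds with $C_0=49$.

Put $\tau=16/m^3\le1/m$. Then $\sigma_k\theta_k^2=36\tau^k$. Since $3(1-\gamma)<1$, we have $4/m\le\tau^{1-\gamma}$ for large $m$. This gives (16).

*Part III: conclusion.* Let $f$ be given by Lemma 5.2, and put $h_0=\min\{1,\,1/(2C_0(1+r))\}$. Given distinct $u,u'\in[0,1]$ with $|u-u'|\le h_0$, choose $k\ge0$ with
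$$h_0\tau^{k+1}<|u-u'|\le h_0\tau^k.$$
Let $I$ be an interval of generation $k$ that contains $u$. Then $u'\in3I$. By (16), Lemma 5.2 applies to $S_I$, and gives
$$\Delta_X(u,u')\ge\frac{|u-u'|}{\theta_k}\ge\frac{(h_0\tau)^{1-\gamma}}{C}\,|u-u'|^\gamma.\qquad\square$$

The two theorems determine the possible exponents.

**Corollary 5.4.** *Fix $n\ge1$, $r>0$ and $\gamma>0$. Estimate* (15) *holds for some finite convex $f$ on $\mathbb R^n\times\mathbb R$, some compact $X$ and some $c,h_0>0$ if and only if*

(a) $\gamma>2/3$, *when $n=1$;*

(b) $\gamma>1/2$, *when $n=2$;*

(c) $\gamma\ge1/2$, *when $n\ge3$.*

**Proof.** Sufficiency is Theorem 5.3. By Lemma 2.3(a), Theorem 5.1 applies to every finite convex $f$. Its first assertion excludes $\gamma<1/2$, and (12) excludes $\gamma\le2/(n+2)$. □
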